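# Two patterns can be NP-hard: the complexity of optimization under polyhedral symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral symmetry preserves the feasible solutions of a problem, but not necessarily its objective. In this paper, we ask whether optimization is easy when such symmetries leave few patterns, i.e., few orbits of assignments of $n$ variables over a domain of fixed size $q$. The main result is negative. For every $q\ge2$, we construct sets for which all feasible assignments form one pattern, all infeasible assignments form another, and linear optimization is NP-hard. Their polytopes require linear and semidefinite extended formulations of size $2^{n^{\Omega(1)}}$. The symmetries involved permute both variables and values, and both kinds are needed. If only values are permuted, $s$ patterns yield running time $n^{O(\log s)}$, which is nearly optimal for $q=16$ under the Exponential Time Hypothesis. If the value permutations are confined to an intransitive group, running time and formulation size are polynomial in $s$. When $q$ is a prime power, this gives a complete dichotomy with respect to the group of value permutations.

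**Keywords:** Polyhedral symmetries · Extended formulations · Permutation groups.

Consider $n$ variables, each taking one value in a finite set $\Sigma$. Item $(i,a)$ stands for giving value $a$ to variable $i$, and has profit $c_{ia}$. Given a set $X\subseteq\Sigma^n$ of feasible assignments, the problem is to find one of maximum total profit. A group of item permutations preserves $X$, whereas the profits are arbitrary.

The motivation comes from [1], where such polyhedral symmetries are introduced for the Symmetric-weight Chain Precedence Knapsack problem (SCPKP). Symmetric solutions have different profits, so none of them can be discarded. In [1], each orbit of item sets is encoded as a pattern and treated at once by a matching algorithm. Extending this scheme to other problems with polyhedral symmetries is proposed there as a perspective.

With classical symmetries, which also preserve the objective, it suffices to examine one assignment per orbit. The basic question is therefore whether polyhedral symmetries are equally useful: does a small number of orbits make the problem easy?

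In this paper, the answer is shown to be negative, even with two orbits. For binary variables, we construct one half of the cube on which permutations and complementations act transitively, as they do on the other half, and over which optimization is NP-hard. Two positive results then locate the source of this hardness. It disappears if the variables are not permuted, and also if the values are not permuted transitively.

In Section 1 the results are stated and earlier work is reviewed. In Section 2 the hard sets are constructed. Section 3 deals with symmetries acting on values only, and Section 4 with intransitive value symmetries.

## 1 Polyhedral symmetries of multiple choice problems

The size $q=|\Sigma|\ge2$ is fixed, and all constants may depend on it. We write $\log$ for the logarithm in base 2. The problem is

$$\max\Big\{\sum_{i=1}^n c_{i,x_i}\ :\ x\in X\Big\}.\tag{OPT}$$

The polytope $P(X)$ is the convex hull of the incidence vectors of the item sets $\{(i,x_i):i\le n\}$, $x\in X$. The set $X$ is given by a membership test, which counts as one step. Running times omit a factor polynomial in the encoding length of $c$.

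Let $\Lambda\le\mathrm{Sym}(\Sigma)$ be a group of admissible value permutations. We denote by $\Lambda\wr S_n$ the group of all maps $(i,a)\mapsto(\pi(i),\lambda_i(a))$ with $\pi\in S_n$ and $\lambda_i\in\Lambda$. It acts on $\Sigma^n$ and preserves Hamming distances.

**Definition 1 (Pattern)** A pattern of $G\le\Lambda\wr S_n$ is an orbit of $G$ on $\Sigma^n$. The number of patterns is $s(G)$. A set $X$ is $G$-invariant if it is a union of patterns.

Thus only item sets with one item per variable are counted, whether they are feasible or not. In the SCPKP, a variable records how many items of a chain are selected, $\Lambda$ is trivial, and $G=S_n$.

**Theorem 1** *Suppose that $\Lambda$ contains a solvable transitive subgroup, as $\mathrm{Sym}(\Sigma)$ does. There are sets $X_k\subseteq\Sigma^{n_k}$ and groups $G_k\le\Lambda\wr S_{n_k}$, with $n_k=2^{\Theta(k)}$, such that:*

1. *The only patterns of $G_k$ are $X_k$ and its complement. Membership in $X_k$ and generators of $G_k$ are computable in time polynomial in $n_k$.*
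2. *(OPT) is strongly NP-hard on the sets $X_k$.*
3. *For every Boolean circuit of fan-in two with $m$ nodes, the convex hull of its accepted inputs is a projection of a face of $P(X_k)$, once $k\ge\log m+O(1)$.*
4. *Every linear or semidefinite extended formulation of $P(X_k)$ has size $2^{n_k^{\Omega(1)}}$.*

As $X_k$ is a single pattern, (OPT) on $X_k$ is the analogue for $G_k$ of the fixed-pattern separation problem of [1].

**Theorem 2** *Let $G\le\mathrm{Sym}(\Sigma)^n$ permute values only, let $s=s(G)\ge2$, and let $X\neq\emptyset$ be $G$-invariant.*

1. *Every unconstrained optimum differs from some optimal solution of (OPT) in at most $q(1+q\ln q)\ln s$ variables. Hence, given $s$, (OPT) can be solved in time $(qn)^{O(\log s)}$.*
2. *For $q=16$, the Exponential Time Hypothesis (ETH) excludes time $f(s)\,n^{o(\log s/\log\log s)}$ for every computable $f$, even if generators of $G$ are given.*

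**Theorem 3** *Let $\Lambda$ be intransitive, let $G\le\Lambda\wr S_n$ be given by generators, and let $X$ be $G$-invariant. Then (OPT) can be solved, and a linear extended formulation of $P(X)$ can be constructed, in time $s(G)^{O(1)}$.*

In a transitive group whose degree is a power of a prime $p$, the Sylow $p$-subgroups are transitive. Theorems 1 and 3 thus give the following dichotomy.

**Corollary 1** *Suppose that $q$ is a prime power or that $\Lambda$ is solvable. If $\mathrm P\ne\mathrm{NP}$, then (OPT) is solvable in time polynomial in $n$ and $s(G)$, for all $G\le\Lambda\wr S_n$ and all $G$-invariant sets, if and only if $\Lambda$ is intransitive. The same equivalence holds unconditionally for the size of extended formulations.*

### 1.1 Related work

**Symmetry in integer programming** Besides [1], whole classes of symmetric inequalities are separated in [13], for knapsacks with few weights. Complementations of variables are used in the classical setting under the name of reflection symmetries, see for instance [14].

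**Hard orbits** Linear optimization over a permutation group is NP-hard [8], and every 0/1 polytope is a face of an asymmetric traveling salesman polytope [6]. In these examples the feasible set is one orbit, but the number of infeasible orbits is unrestricted. Theorem 1 bounds the number of all orbits.

**Few orbits** If $G$ is a group of translations, (OPT) is a decoding problem. It is NP-hard [5], but polynomial in $n$ and $s(G)$ by the group relaxation of Gomory [12] or the trellis of Wolf [22]. Theorems 1 and 2 show that this does not extend to general groups. For variable permutations, Babai, Beals and Takácsi-Nagy [3] showed that invariant Boolean functions have circuits of size polynomial in the number of orbits. This concerns membership rather than optimization. The proof of Theorem 3 follows [3, 4] in tracing a small number of orbits back to large alternating groups. Its grids are finite analogues of the cellular structures discussed in [7].

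### 1.2 A first property

The following property produces generators for the groups constructed below.

**Property 1** *Consider a partition of $\Sigma^n$ with one representative per class. For each $y$ at distance one from a representative, let $g_y\in\Lambda\wr S_n$ preserve all classes and map $y$ to the representative of its class. Then the patterns of the group generated by the $g_y$ are the classes.*

*Proof.* Let $U$ be the union of the orbits of the representatives. If $x$ is a representative and $g$ is in the group, every neighbor of $gx$ has the form $gy$ with $y$ a neighbor of $x$. Since $y\in U$, we have $gy\in U$. Hence $U=\Sigma^n$. ∎

## 2 Hard sets with two patterns

In this section we prove Theorem 1. Starting from a small set with two patterns, we take preimages under maps that create no new pattern.

Let $K$ be the last transitive term in the derived series of a solvable transitive subgroup of $\Lambda$. Its commutator subgroup has at least two orbits, on which $K$ induces a transitive abelian group. Such a group acts regularly and has a quotient of prime order $p$. With $\mathbb F=\mathbb F_p$, we obtain a surjection $\varphi:\Sigma\to\mathbb F$ such that $\varphi\circ\gamma-\varphi$ is constant for each $\gamma\in K$.

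### 2.1 Transparent maps

In this section, a *symmetry* of $\Sigma^n$ is an element of $K\wr S_n$. A *symmetry* of $\mathbb F^r$ is a permutation of the coordinates followed by a translation.

**Definition 2 (Transparent map)** A surjection $\Phi$ between two such spaces is transparent if the following holds. Whenever a symmetry $g$ of the target maps $\Phi(x)$ to $\Phi(y)$, some symmetry $\tilde g$ of the source satisfies
$$\tilde g x=y\qquad\text{and}\qquad\Phi\circ\tilde g=g\circ\Phi .$$

Compositions of transparent maps are transparent. A surjection $h$ onto $\mathbb F$ is transparent exactly when the symmetries that change $h$ by an additive constant form a transitive group. In particular, $\varphi$ is transparent.

**Property 2 (Parallel copies)** *If $h$ is a transparent map onto $\mathbb F$, then $h^{\times r}(x^1,\dots,x^r)=(h(x^1),\dots,h(x^r))$ is transparent.*

*Proof.* Let $gz=(z_{\pi(i)}+b_i)_i$ map $h^{\times r}(x)$ to $h^{\times r}(y)$. Choose symmetries $\gamma_i$ with $\gamma_ix^{\pi(i)}=y^i$ and $h\circ\gamma_i-h$ constant. This constant is $h(y^i)-h(x^{\pi(i)})=b_i$. Take $\tilde gw=(\gamma_iw^{\pi(i)})_i$. ∎

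**Property 3 (Linear maps)** *Let $A\in\mathbb F^{r\times n}$ have rank $r$. If its multiset of columns is invariant under all row permutations, then $x\mapsto Ax$ is transparent.*

*Proof.* Let $gz=\pi z+b$ map $Ax$ to $Ay$. There is a coordinate permutation $\tilde\pi$ with $A\tilde\pi=\pi A$. Take $\tilde gw=\tilde\pi(w-x)+y$. Then $\tilde gx=y$ and $A\tilde gw=\pi Aw+b$. ∎

The key ingredient is a transparent map that can multiply. For vectors $a,b\in\mathbb F^p$ indexed by $\mathbb F$, let
$$u(a)=\sum_i a_i,\qquad v(a)=\sum_i i\,a_i,\qquad \mu(a,b)=v(a)+v(b)+u(a)u(b).$$
If all coordinates other than $a_0$ and $b_0$ vanish, then
$$\mu(a,b)=a_0b_0.\tag{1}$$
For $p=2$, this is the four-variable function iterated by Ambainis [2], up to relabeling. Compensating a quadratic term by a coordinate permutation is an idea used by Krotov and Potapov [15] to build transitive codes.

**Property 4 (Multiplication)** *The map $\mu$ is transparent.*

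*Proof.* It is surjective by (1). The cyclic shift $(\rho^ta)_i=a_{i-t}$ preserves $u$ and satisfies $v(\rho^ta)=v(a)+t\,u(a)$. Given $(a',b')$, consider the symmetry
$$\gamma(a,b)=\big(\rho^{-u(b')}a+a',\ \rho^{-u(a')}b+b'\big).$$
It maps $0$ to $(a',b')$. The shifts contribute $-u(b')u(a)-u(a')u(b)$ to $\mu$, which cancels the cross terms of $(u(a)+u(a'))(u(b)+u(b'))$. Hence $\mu\circ\gamma=\mu+\mu(a',b')$. ∎

### 2.2 The construction

Let $r=(p-1)(2p)^k$. We use three maps.

- The matrix $A$ has $r$ rows. Its columns are all nonzero 0/1 vectors with at most $5(p-1)$ ones, each repeated $r$ times. Their number is $n=n_k=2^{\Theta(k)}$.
- The map $\Psi:\mathbb F^r\to\mathbb F^{p-1}$ consists of $k$ successive layers of parallel copies of $\mu$.
- The linear form $\nu$ is $\nu(z)=\sum_{\alpha\ne0}\alpha z_\alpha$, where the coordinates of $\mathbb F^{p-1}$ are indexed by $\mathbb F\setminus\{0\}$.

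By Properties 2–4, the map $\Phi=\Psi\circ A\circ\varphi^{\times n}$ is transparent. We define
$$X_k=\{x\in\Sigma^n:\ \nu(\Phi(x))\ne0\}.$$

*Proof of Theorem 1, part 1.* Let $x,y$ be both in $X_k$ or both outside, and put $z=\Phi(x)$, $z'=\Phi(y)$. Then $\nu(z')=\beta\nu(z)$ for some $\beta\neq0$. Multiplying indices by $\beta$ gives a coordinate permutation $\pi$ with $\nu\circ\pi=\beta\nu$. The symmetry $gw=\pi(w-z)+z'$ maps $z$ to $z'$ and satisfies $\nu\circ g=\beta\nu$. By transparency, some symmetry $\tilde g$ maps $x$ to $y$ and preserves $X_k$.

The proofs above compute $\tilde g$ in polynomial time. A point of $X_k$ and a point of its complement are obtained from (1) and the unit columns of $A$. Property 1 then gives generators of $G_k$. Membership is tested by evaluating $\nu\circ\Phi$. ∎

The next property uses the passage from exact covers to congruences of [5].

**Property 5** *Consider $m$ equations $\sum_{j\in S_e}y_j=1$ in $N$ binary unknowns, each occurring in at least one and at most five equations. If $2^k>\max(N,(p-1)m)$, the convex hull of the solutions is affinely isomorphic to a face of $P(X_k)$.*

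*Proof.* By (1), there are $2^k$ inputs of $\Psi$ such that $\nu\circ\Psi$ is their product when all other inputs are zero. We feed them with the affine forms
$$\sum_{j\in S_e}y_j-\alpha,\qquad e\le m,\quad\alpha\in\mathbb F\setminus\{1\},$$
and with the constant 1 on the remaining ones.

To do so, choose values $a^0,a^1\in\Sigma$ with $\varphi(a^0)=0$ and $\varphi(a^1)=1$. For each unknown $y_j$, take a column of $A$ with ones exactly at the forms containing $y_j$. Restrict its variable to $\{a^0,a^1\}$, and let $y_j$ be the indicator of $a^1$. For each row, take a unit column and fix its variable so as to produce the required constant term. Fix all other variables to $a^0$. The chosen columns can be distinct, since each column has $r>N$ copies.

These restrictions forbid items, so they define a face of $P(X_k)$. Its vertices correspond to the vectors $y\in\{0,1\}^N$ with $\sum_{j\in S_e}y_j\equiv1\pmod p$ for all $e$. The inequalities $\sum_{j\in S_e}y_j\ge1$ are therefore valid on it. Setting them to equality gives the required face. ∎

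*Proof of Theorem 1, parts 2–4.* Exact cover by 3-sets is a system as in Property 5. Give cost $m+1$ to each forbidden item, and add the cost $\sum_e\sum_{j\in S_e}y_j$. The minimum cost over $X_k$ is at most $m$ exactly when the system is feasible. This proves part 2.

For part 3, we may assume fan-out at most two, at the price of a constant factor in size. Introduce one unknown for each value of each input node, and one for each assignment of the incoming wires of each gate. At the output, keep only accepting assignments. For each node, require that its unknowns sum to one. For each wire, add the unknowns of its tail that give it value 1 and the unknowns of its head that give it value 0, and require the sum to be one. The solutions are the accepting computations, and each unknown occurs in at most five equations. Property 5 applies.

For part 4, the vertices of the correlation polytope of order $d$ are recognized by a circuit of size $O(d^2)$. Its linear and semidefinite extended formulations have size $2^{d^{\Omega(1)}}$ [11, 16]. Taking faces and projections does not increase either extension complexity, and part 3 allows $d=n_k^{\Omega(1)}$. ∎

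## 3 Symmetries acting on values only

The upper bound of Theorem 2 rests on a rank argument, in the spirit of Meshulam's bound for zero-sum sequences in abelian groups [19].

**Property 6** *Let $Y\subseteq\Sigma^k$ be an orbit of a group $H\le\mathrm{Sym}(\Sigma)^k$. Let $x\in Y$, and let $a_i\ne x_i$ for all $i$. If $Y$ meets the box $\prod_i\{x_i,a_i\}$ only in $x$, then $|Y|\le(q-1)^k$.*

*Proof.* Let $U\subseteq\mathbb R^\Sigma$ be the space of vectors of sum zero. The space $U^{\otimes k}$ of functions on $\Sigma^k$ is $H$-invariant and has dimension $(q-1)^k$. It contains $\phi=\bigotimes_i(e_{x_i}-e_{a_i})$, which is supported on the box. For $h\in H$, the restriction of $h\phi$ to $Y$ is the indicator of $hx$. Hence restriction maps $U^{\otimes k}$ onto $\mathbb R^Y$. ∎

*Proof of Theorem 2, part 1.* Fix $a\in\Sigma^n$ and a pattern $O$. Call $x\in O$ *minimal* if no other point of $O$ arises by replacing some entries of $x$ with those of $a$. Suppose that a minimal $x$ differs from $a$ in $k$ variables. The subgroup fixing the values of $x$ on the other variables has index at most $q^{n-k}$. So the orbit of $x$ under this subgroup has at least $|O|/q^{n-k}$ points. Property 6 gives $|O|/q^n\le(1-1/q)^k$, and thus
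$$k\le q\ln\big(q^n/|O|\big).\tag{2}$$

The largest pattern has at least $q^n/s$ points. By (2), every assignment is within distance $q\ln s$ of it. If $x$ and $y$ are at distance $k$, their common stabilizer has index at most $q^k$ in the stabilizer of $y$, so $|Gy|\ge q^{-k}|Gx|$. Every pattern $O$ therefore satisfies
$$\ln\big(q^n/|O|\big)\le(1+q\ln q)\ln s.$$

Now let $a$ be an unconstrained optimum. Replacing entries with those of $a$ never decreases the profit. An optimal solution closest to $a$ is thus minimal in its pattern, and (2) gives the bound. The algorithm enumerates the corresponding Hamming ball. ∎

*Proof of Theorem 2, part 2.* Let $\Gamma$ be a cubic graph with $k$ vertices. Let a host graph on $\{1,\dots,n\}$ be partitioned into nonempty classes $V_\alpha$, one per vertex $\alpha$ of $\Gamma$. One asks for a vertex in each class such that every edge of $\Gamma$ is realized. Under ETH, this cannot be decided in time $f(k)n^{o(k/\log k)}$ [18].

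Take $\Sigma=\mathbb F_2^4$. The value of variable $i\in V_\alpha$ consists of a bit $u_i$ and of a bit $v_{ie}$ for each of the three edges $e$ at $\alpha$. For each vertex $\alpha$ and each edge $e=\alpha\beta$ of $\Gamma$, define over $\mathbb F_2$
$$F_\alpha=\sum_{i\in V_\alpha}u_i,\qquad F_e=\sum_{i\in V_\alpha\cup V_\beta}v_{ie}+\sum_{ij\in E_e}u_iu_j,$$
where $E_e$ is the set of host edges between $V_\alpha$ and $V_\beta$. These functions take all $2^{5k/2}$ combinations of values, and a point for each combination is easy to write down.

Take two points with the same values, and let $\delta$ be the difference of their $u$-vectors. Consider the value permutations
$$u_i\mapsto u_i+\delta_i,\qquad v_{ie}\mapsto v_{ie}+u_i\sum_{j:\,ij\in E_e}\delta_j+b_{ie},$$
where the constants $b_{ie}$ are chosen to send the first point to the second. They change each $F_\alpha$ and $F_e$ by a constant, which must be zero. By Property 1, the common level sets are the patterns of a group with $s=2^{5k/2}$, whose generators are computed in time $s\,n^{O(1)}$.

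Let $X$ be the pattern on which all these functions equal 1. Charge cost 1 for each nonzero $u_i$ and cost $k+1$ for each nonzero $v_{ie}$. The minimum cost is at most $k$ exactly when the required vertices exist. ∎

## 4 Two-phase algorithm for intransitive value symmetries

In this section we prove Theorem 3. The first phase orders the variables, and the second builds a small decision diagram in that order.

For a set $A$ of variables, let $G_A$ be its setwise stabilizer, and let $G[A]$ be the subgroup fixing all items of the other variables. Let $\sigma(A)$ and $t(A)$ be the numbers of orbits of $G_A$ and of $G[A]$ on $\Sigma^A$. Let $L(A)$ be the group induced by $G_A$ on the items of $A$, modulo $G[A]$. A *giant* is a permutation group of degree $m$ containing $\mathrm{Alt}(m)$. We use the following facts, see [9] for (F4).

- **(F1)** For disjoint sets, $t(A\cup A')\le t(A)t(A')$.
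- **(F2)** A subgroup of index $j$ has at most $j$ times as many orbits as the group. In particular, $\sigma(A)\ge t(A)/|L(A)|$.
- **(F3)** Call the values in one fixed orbit of $\Lambda$ *marked*. The number of marked entries is invariant, so a subgroup of $G_A$ has at least $|A|+1$ orbits on $\Sigma^A$.
- **(F4)** Let $m\ge7$. Nontrivial subnormal subgroups of a giant of degree $m$ are giants. Two faithful giant actions of degree $m$ of one group are equivalent. If normal subgroups of a group all induce giants on the same $m$ points, so does their intersection, as it contains their iterated commutator.
- **(F5)** A primitive group of degree $m$ that is not a giant has order less than $50\,m^{\sqrt m}$ [17].

Put $d=\lceil\log q!\rceil$, $\varepsilon=1/(500d)$ and $\theta(m)=\lfloor m^{4\varepsilon}\rfloor$. Let $M$ be a sufficiently large integer depending only on $q$.

### 4.1 Tame partitions

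**Definition 3 (Tame partition)** An ordered set $A$ of variables is tame if it is a singleton, or if $|L(A)|\le t(A)^{1/20}$ and $t(A')\le t(A)^2$ for every initial segment $A'$. A tame partition is a $G$-invariant partition of the variables in which each part has a tame order.

Fix a tame partition. The *weight* of a part $v$ is $w(v)=\log t(v)$. It satisfies $1\le w(v)\le d|v|$ and $\log|L(v)|\le d\,w(v)$. Weights extend additively to unions of parts, and $W$ is the total weight. The group $Z=\prod_vG[v]$ is normal in $G$.

For a union $A$ of parts, let $K(A)$ be the group induced by $G_A$ on the items of $A$, modulo $\prod_{v\subseteq A}G[v]$. If $A$ has weight $w$, it has at most $w$ parts, so $|K(A)|\le\kappa(w):=2^{w(\log w+d)}$. For $m\ge M$ and $1\le w\le\theta(m)$,
$$\log(2\kappa(w))\le5\varepsilon w\log m\qquad\text{and}\qquad\kappa(w)<\lceil m/3\rceil!/2.\tag{3}$$

**The forest** In each orbit of $G$ on the parts, choose a maximal chain of invariant partitions. This gives a forest whose leaves are the parts. We identify a node with its set of variables. For an internal node $u$, the group $P_u$ induced by $G_u$ on the children is primitive. For a leaf $v$, put $P_v=L(v)$. Weights at least double from a child to its parent.

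**The chain** List the nodes $u_1,u_2,\dots$ with parents before children. Put $N_0=G$, and let $N_i$ be the kernel of $N_{i-1}\to P_{u_i}$. This is well defined because $N_{i-1}$ stabilizes $u_i$. Each $N_{i-1}$ is subnormal in $G$, hence in $G_{u_i}$. So the factor $N_{i-1}/N_i$ is isomorphic to a subnormal subgroup of $P_{u_i}$. The chain ends at $Z$.

### 4.2 Grids

Let $m\ge M$. A node $u$ is *$m$-light* if it has $m$ children, of weight at most $\theta(m)$, and $P_u$ is a giant. The $m$-light nodes are disjoint, since $\theta(m)<m$. Let $R$ be the subgroup that stabilizes each of them and fixes all items outside their union. It is normal in $G$, so on the children of an $m$-light node $u$ it induces either the trivial group or a giant. Let $R_u$ be the kernel of this action.

Classify the nodes where $R$ induces a giant according to their kernels. The union $B$ of a class is an *$m$-block*. By (F4), the children of its nodes fall into $m$ families according to their stabilizer in $R$, each with one child per node. The unions of these families are the *rows* of $B$. Since $R$ is normal, $G$ permutes the $m$-blocks and $G_B$ permutes the rows of $B$.

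**Property 7** *The group $G[B]$ induces a giant on the rows of an $m$-block $B$.*

*Proof.* Take $m$-light nodes $u$ inside $B$ and $u'$ outside $B$. If $R_{u'}\le R_u$, then the giant $R/R_u$ is a quotient of $R/R_{u'}$. This forces $R_{u'}=R_u$, a contradiction. Hence $R_{u'}$ induces a giant on the rows, and so does the intersection $R'$ of $R$ with all these groups.

For each child $A$ of such a node $u'$, the kernel of $R'\to K(A)$ has index less than $m!/2$ by (3). It thus induces a giant on the rows, and so does the intersection of these kernels. Each element of this intersection agrees outside $B$ with an element of $Z$. Dividing by that element puts it in $G[B]$ without changing its action on the rows. ∎

**Definition 4 (Grid)** A grid is an $m$-block whose rows have weight at most $\theta(m)$.

**Property 8** *A grid is tame when ordered row by row, and part by part within rows.*

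*Proof.* Let $B$ have rows $B_1,\dots,B_m$ of weight $w$. Write $\kappa=\kappa(w)$ and $B_S=\bigcup_{i\in S}B_i$.

*Step 1: row permutations.* We claim that $G[B_S]$ induces a giant on $S$ whenever $|S|\ge m/3$, and use downward induction from Property 7. The stabilizer of row $i\notin S$ in $G[B_{S\cup\{i\}}]$ induces a giant on $S$. By (3), so does the kernel of its map to $K(B_i)$. Correcting by elements of $Z$ proves the claim.

We now use Bochert's commutator argument, see [9]. Take such sets $S\ni2$ and $S'\ni3$ with $S\cap S'=\{1\}$. Take $g\in G[B_S]$ and $h\in G[B_{S'}]$ with $gB_1=B_2$ and $hB_1=B_3$. Let $\rho$ exchange each item $x$ of $B_1$ with $gx$. As $\rho$ and $g$ agree on the items of $B_{S'}$,
$$ghg^{-1}h^{-1}=\rho\cdot h\rho h^{-1}=\prod_x(x,\ gx,\ hx).$$
Conjugating by $G[B_{\{3,\dots,m\}}]$ gives a similar element on rows $1,2,i$ for each $i\ge3$, with the same map from row 1 to row 2. Use these elements to identify all rows with $B_1$. They generate the group $\mathrm{Alt}(m)$ of even permutations of whole rows, which thus lies in $D:=G[B]$.

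*Step 2: the action within rows.* Let $E$ be the group induced by $G_B$ on the items of $B$, so that $D$ is normal in $E$. Let $E_0$ and $D_0$ be their subgroups stabilizing every row. Their elements are tuples $(g_1,\dots,g_m)$ with entries in the group $C$ induced by $G_{B_1}$ on the items of $B_1$. The subgroup $Z_1=\prod_{v\subseteq B_1}G[v]$ has index at most $\kappa$ in $C$.

Let $H$ be the group of first entries of those elements of $D_0$ whose last two entries are trivial. Then $Z_1\le H\le C$, and:

- (a) For $\gamma\in H$ and $i\ne j$, the group $D$ contains the element $e_{ij}(\gamma)$ acting as $\gamma$ on row $i$, as $\gamma^{-1}$ on row $j$, and trivially elsewhere. Indeed, the commutator of a witness for $\gamma$ with a 3-cycle on rows $1,m-1,m$ is $e_{1,m-1}(\gamma)$, and $\mathrm{Alt}(m)$ is 2-transitive.
- (b) For $g\in E_0$, all $g_ig_j^{-1}$ lie in $H$. Indeed, the commutator of $g$ with a suitable 3-cycle on rows $1,2,3$ lies in $D_0$, is trivial on the other rows, and has first entry $g_1g_2^{-1}$. Conjugation gives the other pairs.

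The subgroup $E_1=\{g\in E_0:g_1\in H\}$ has index at most $\kappa$ in $E_0$, and equals $E_0\cap H^m$ by (b). By (a), each of its elements is congruent modulo $D$ to one supported on row 1. So $E_1$ meets at most $\kappa$ cosets of $D$. As $E_0D$ has index at most 2 in $E$, we get $|L(B)|\le2\kappa^2$.

*Step 3: counting.* Let $H$ have $o$ orbits on $\Sigma^{B_1}$, and put $T=\binom{m+o-1}{m}$. The group $(D\cap E_1)\mathrm{Alt}(m)$ has index at most $2\kappa$ in $D$ and preserves the multiset of $H$-orbits of the rows. Hence $t(B)\ge T/(2\kappa)$.

By (F3), $o-1\ge j:=\lceil w/d\rceil$. As $j\le\sqrt m$, we have $T\ge(m/j)^j\ge m^{w/(2d)}$. By (3), $T\ge(2\kappa)^{50}$. Thus $t(B)\ge(2\kappa)^{49}$ and $|L(B)|\le t(B)^{1/20}$.

Consider an assignment of the first $i\ge3$ rows. The elements $e_{l1}(\gamma)$ turn rows $l=3,\dots,i$ into fixed representatives of their $H$-orbits. An even row permutation sorts these rows, exchanging rows 1 and 2 if needed. The group $Z$ then leaves $2^{2w}$ possibilities for the first two rows. Hence $t(B_{\{1,\dots,i\}})\le2^{2w}T$, which also holds for $i\le2$. By (F1) and tameness of the parts, an incomplete row adds a factor of at most $2^{2w}$. Since $2^w\le\kappa$, each initial segment $A'$ satisfies
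$$t(A')\le\kappa^4T\le2\kappa^5t(B)\le t(B)^2.\qquad∎$$

### 4.3 Partitions without grids

For a finite group $H$, let $a_m(H)$ be the multiplicity of $\mathrm{Alt}(m)$ as a composition factor. Put $\ell_m=\sum_va_m(L(v))$, summed over the parts.

**Property 9** *If there is no grid, there are numbers $b_m\ge0$ such that $a_m(G/Z)\le\ell_m+b_m$ for all $m\ge M$, and $\sum_{m\ge M}m^{1+2\varepsilon}b_m\le W/2$.*

*Proof.* Fix $m$, and start the chain with the nodes that lie in no $m$-light node. The group reached is contained in $RZ$. From then on, the $m$-light nodes contribute at most one factor $\mathrm{Alt}(m)$ per $m$-block. Each $m$-block has weight greater than $m\theta(m)$. We may therefore take
$$b_m=\sum_{u\text{ internal, not }m\text{-light}}a_m(P_u)+\sum_{u\ m\text{-light}}\frac{w(u)}{m\theta(m)}.$$

Write the contribution of a node $u$ to $\sum_m m^{1+2\varepsilon}b_m$ as $\gamma(u)w(u)$. Let $u$ have $k$ children of weight $w'$. If $k<M$, then $\gamma(u)=0$. Otherwise $w(u)\ge M$, and there are three cases.

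- If $P_u$ is not a giant, then $\sum_{m\ge M} m\,a_m(P_u)\le\log|P_u|$. By (F5), the contribution is at most $(\log|P_u|)^{1+2\varepsilon}\le k^{2/3}$. So $\gamma(u)\le w(u)^{-1/3}$.
- If $u$ is $k$-light, then $\gamma(u)=k^{2\varepsilon}/\theta(k)\le k^{-\varepsilon}\le w(u)^{-\varepsilon/2}$.
- Otherwise $w'>\theta(k)\ge k^{3\varepsilon}\ge M^{3\varepsilon}$, and $\gamma(u)=k^{2\varepsilon}/w'\le(w')^{-1/3}$.

Along a path from a leaf to a root, the sum of the $\gamma(u)$ is thus bounded by three geometric series. It is at most $1/2$ for large $M$. Summing over the leaves with their weights gives the result. ∎

**Property 10** *If there is no grid, then $W=O(\log s(G))$.*

*Proof.* Put $h(u)=\log\sigma(u)\ge1$. On each path from a leaf to a root, the *cell* is the lowest node $u$ such that $h(u)\ge M$, or $u$ is a root, or its parent has at least $\max(M,w(u)^{1/\varepsilon})$ children. The cells form one level in each tree.

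*Step 1: cells have many orbits.* Let $e=1+1/\varepsilon$ and $\delta=M^{-e(2e+1)}$. We claim that $h(u)\ge\delta w(u)$ for every cell $u$. For a leaf this holds because either $w(u)\le d$, or $h(u)\ge\frac{19}{20}w(u)$ by (F2).

Otherwise, let $u_0,\dots,u_k=u$ be the path from a leaf. Then $w(u_0)<2M$, and $w(u_{j+1})\le\max(M,w(u_j))^e$ for $j<k$. Suppose that $w(u_{k-1})\ge M^{2e+1}$. The first $u_j$ of weight at least $M^2$ has weight at most $M^{2e}$ and contains at least $M$ variables. So $u_{k-1}$ consists of at least $M$ images of $u_j$. The multiset of the numbers of marked entries in these images is invariant. Hence $\sigma(u_{k-1})\ge\binom{2M}M\ge2^M$, contrary to the choice of $u$. It follows that $w(u)\le1/\delta$, which proves the claim.

*Step 2: discarding trees.* Call a cell *small* if it is not a root and $h(u)<M$. Let $V_m$ be the union of the small cells whose parent $u'$ has a giant $P_{u'}$ of degree $m$. Here $m\ge M$, and these cells have weight at most $m^\varepsilon$. Discard the trees forming $V_m$ whenever $w(V_m)<m^{1+2\varepsilon}b_m$. By Property 9, weight at least $W/2$ is retained. The sum $h^*$ of $h$ over the retained cells is thus at least $\delta W/2$.

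Let $Q$ be the permutation group induced by $G$ on the retained cells. The kernel of this action has at least $2^{h^*}$ orbits on $\Sigma^n$, so $s(G)\ge2^{h^*}/|Q|$. It remains to show that $\log|Q|\le h^*/2$.

*Step 3: the order of $Q$.* The order of $Q$ is the product of the orders of the factors of the chain through the nodes strictly above the retained cells. Let such a node $u$ have $m$ children, and let $y$ be the sum of $h$ over the cells within one child. If $y<M$, its children are small cells, because the parent of a small cell contains at least $M$ cells.

- If $y\ge M$, and either $P_u$ is not a giant or $\log m\le\sqrt y$, then $\log|P_u|\le my/\sqrt y$. Since $y$ at least doubles from a node to its parent, these nodes contribute at most $4h^*/\sqrt M\le h^*/20$ to $\log|Q|$.
- If $y<M$ and $P_u$ is not a giant, then $m\ge M$ and $\log|P_u|\le m/20$ by (F5). These nodes are disjoint and contribute at most $h^*/20$.

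At each remaining node, $P_u$ is a giant, and either $m>2^{\sqrt M}$ or $u$ lies in a retained set $V_m$. Its factor is trivial or a giant. As $Q$ is a quotient of $G/Z$, the remaining nodes of degree $m$ contribute at most $(\ell_m+b_m)\log m!$. We bound these terms in three groups.

- A part $v$ contributing to some $\ell_m$ has $|L(v)|\ge M!/2>q!$, so it is not a singleton. Then $h(v)\ge19\log|L(v)|\ge M$, and $v$ is a retained cell. Hence $\sum_{m\ge M}\ell_m\log m!\le2h^*/19$.
- For $m>2^{\sqrt M}$, we have $m^{-2\varepsilon}\log m\le\delta/20$. By Property 9, the corresponding terms $b_m\log m!$ sum to at most $\delta W/40\le h^*/20$.
- For a retained $V_m$, we have $b_m\log m!\le w(V_m)m^{-2\varepsilon}\log m\le w(V_m)m^{-\varepsilon}/20$. Since $V_m$ contains at least $w(V_m)m^{-\varepsilon}$ cells, these terms sum to at most $h^*/20$.

Altogether $\log|Q|\le(4/20+2/19)h^*<h^*/2$. Thus $\log s(G)\ge\delta W/4$. ∎

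### 4.4 The algorithm

An ordered set $A$ of variables, with initial segments $A_k$, defines a *diagram*. The nodes of layer $k$ are the $t(A_k)$ orbits of $G[A_k]$ on $\Sigma^{A_k}$. An arc labeled $a$ leads from the orbit of $x$ to the orbit of $(x,a)$. This is well defined because $G[A_{k-1}]$ is a subgroup of $G[A_k]$ fixing the items of the $k$-th variable.

The diagram can be built in time polynomial in $n$ and its size, as in the subgroup ladder method [20]. Indeed, $G[A_{k-1}]$ has index at most $n\,q!$ in $G[A_k]$. Two words $y,y'$ are in the same orbit exactly when, for some right coset representative $\tau$, the words $\tau y$ and $y'$ have the same last entry and their prefixes reach the same node of layer $k-1$.

*Proof of Theorem 3.* Note that $n<s(G)$ by (F3).

*First phase: ordering the variables.* Start from the partition into singletons. While there is a grid, turn it and each of its images under $G$ into one part, and choose a new forest. By Property 8 the partition remains tame, and there are fewer than $n$ rounds.

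The forest, the blocks and the rows are found by standard polynomial-time algorithms for permutation groups [21]. The number $t(B)$ of a new part is read from its diagram. This diagram has polynomial size, since $B$ is tame and $t(B)\le\sigma(B)^2\le(n\,s(G))^2$ by (F2).

When no grid remains, concatenate the orders of the parts. By (F1), tameness and Property 10, every initial segment $A'$ satisfies $t(A')\le2^{2W}=s(G)^{O(1)}$.

*Second phase: optimizing over all patterns.* Build the diagram of this order. Its paths from the root to the last layer are the assignments, and the nodes of the last layer are the patterns. One membership test per pattern identifies the feasible ones. Then (OPT) is a longest path problem in an acyclic graph of size $s(G)^{O(1)}$.

The polytope of unit flows from the root to the feasible patterns is integral. Summing the flow on the arcs of each variable and label projects it onto $P(X)$, as usual for decision diagrams [10]. ∎

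## 5 Perspectives

The number of patterns bounds the difficulty of a problem under classical symmetries. Under polyhedral symmetries, it does so only with a restriction on how variables or values are permuted. A general two-phase scheme must therefore use more information about the group than its number of patterns. One sufficient quantity is the number of orbits of *partial* assignments: adding a fixed value "unassigned" makes any $\Lambda$ intransitive, so Theorem 3 applies.

Three questions remain open. The dichotomy does not cover transitive groups $\Lambda$ without a solvable transitive subgroup, such as $\mathrm{Alt}(5)$ acting regularly on 60 values. We do not know whether two patterns can force extended formulations of size $2^{\Omega(n)}$. Finally, the exponent in Theorem 3 is very large, and it would have to be reduced for computational use.
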